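# OPTIMAL BUNDLES FOR GENERIC DATA IN NONREFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the best approximation of $m$ points of a real Banach space by a union of $l$ subspaces of dimension at most $n$. The errors are combined by a $p$-norm, with $1<p<\infty$ fixed. We show that every separable nonreflexive Banach space has an equivalent norm, arbitrarily close to the given one, for which the data admitting an optimal bundle are nowhere dense whenever $(n+1)l<m<\infty$. Both ends of this range are exact. In every infinite-dimensional Banach space, these data form a set with nonempty interior if $m\le (n+1)l$, and a residual set of $p$-summable sequences if $m=\infty$.

*2020 Mathematics Subject Classification.* Primary 41A65; Secondary 46B03, 46B10, 41A28.

*Key words and phrases.* Optimal bundles, renorming, reflexivity, Baire category.

## 1. Introduction

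Cuenya, Levis and Rodriguez [5] studied the following problem, which was posed in [1] for finite data in a Hilbert space.

Let $F$ be a real Banach space, $n,l\in\mathbb N$, $m\in\mathbb N\cup\{\infty\}$ and $1\le p<\infty$. A *bundle* is an $l$-tuple $\mathbf V=(V_1,\dots,V_l)$ of subspaces of $F$ of dimension at most $n$. A *data set* is an element $Y=(f_k)_{k=1}^m$ of the Banach space $\ell_p^m(F)$. Its *deviation* from $\mathbf V$ and its *diameter* are

$$E(Y,\mathbf V)=\Big(\sum_{k=1}^m\min_{1\le j\le l}d(f_k,V_j)^p\Big)^{1/p},\qquad E_F(Y)=\inf_{\mathbf V}E(Y,\mathbf V).$$

The problem is to find an *optimal bundle*, that is, one attaining the infimum. For $l=1$ it is called an *optimal subspace*. We write $E_{F,l}$ for $E_F$ when $l$ has to be displayed, and we put

$$\mathcal O_m=\{Y\in\ell_p^m(F): Y\text{ has an optimal bundle}\}.$$

By [5, Corollary 2.4 and Theorem 2.7], every data set belongs to $\mathcal O_m$ if $F$ is isometric to a conjugate space or, more generally, if there is a projection of norm one from $F^{**}$ onto $F$. Those results allow general monotone norms in place of the $p$-norm. Related existence theorems are in [2, 4, 7].

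When a minimization problem is not always solvable, one often expects it to be solvable for a dense set of data. We determine for which $m$ this survives without the projection. Fix $1<p<\infty$. We show that every separable nonreflexive space has an arbitrarily small renorming for which, simultaneously for all $n$ and $l$:

1. $\mathcal O_m$ is the whole space if $m\le nl+1$;
2. $\mathcal O_m$ has nonempty interior but is not dense if $nl+2\le m\le(n+1)l$;
3. $\mathcal O_m$ is nowhere dense if $(n+1)l<m<\infty$;
4. $\mathcal O_\infty$ is residual.

The positive assertions in this list hold in every infinite-dimensional Banach space, so the thresholds are exact. The main assertion is (3). For instance, after a small renorming of $\ell_1$, an open dense set of triples has no least squares line through the origin. Thus a projection of norm $1+\varepsilon$ does not give even the dense form of [5, Theorem 2.7].

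The closest earlier results known to us concern centers. Konyagin [11] renormed an arbitrary nonreflexive space so that some triple has no Chebyshev center, and Veselý [15] showed that such norms are dense. Versions for generalized centers and Steiner points are due to Veselý [14] and Kadets [9]. Each of these theorems provides one set without a solution. In separable spaces, our method also gives an open dense set of triples without a $p$-center (Theorem 2.7).

Minimizers can also be obstructed by a shortage of norm-attaining functionals, as in the special spaces of [10, 12]. We use no such shortage; on $\ell_1$ the norm-attaining functionals are residual for every equivalent norm. Instead we produce two norms, one strictly smaller than the other at every nonzero vector, which give the same diameter on an open set of data. For the larger norm, and for every norm strictly in between, these data have no optimal subspace. The construction is then repeated between the two norms.

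Section 2 carries this out for $l=1$. Section 3 treats bundles for finite data, and Section 4 treats infinite data. The norm we construct depends on $p$, and we do not know whether separability is needed in (3).

## 2. Nonexistence of optimal subspaces

In this section $l=1$, $1<p<\infty$, and $F$ is a nonreflexive Banach space. A norm on $F$ always means an equivalent norm. In the lemmas, $n$ and a finite $m\ge n+2$ are fixed.

For a norm $N$, we denote by $B_N$, $N^*$ and $d_N$ the closed unit ball, the dual norm and the distance. We write $N<M$ if $N(x)<M(x)$ for all $x\ne0$. When a closed subspace $Z\subset F$ is given, $Q:F\to F/Z$ is the quotient map and $\bar N$ is the quotient norm of $N$. Linear maps act on tuples coordinatewise.

The *rank* of a tuple is the dimension of its span. For a vector space $X$, let $\Sigma(X)$ be the set of $G=(g_k)\in X^m$ of rank at most $n$. For a seminorm $K$ on $X$ and $Y=(f_k)\in X^m$, put

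$$K[Y]=\Big(\sum_{k=1}^mK(f_k)^p\Big)^{1/p},\qquad E_K(Y)=\inf_{G\in\Sigma(X)}K[Y-G].$$

A tuple attaining the infimum is a *$K$-nearest point* to $Y$. If $K$ is a norm, then $E_K(Y)$ is the diameter of $Y$, and a $K$-nearest point exists exactly when an optimal subspace does.

Let $\nu$ be a norm on a finite-dimensional space $H$. We call $\nu$ *regular* if $\nu^*$ is strictly convex and of class $C^2$ off the origin. Then $\nu$ is smooth and strictly convex. Regular norms are dense, since every dual norm can be approximated by norms of the form $(\sum_i\phi(x_i)^{2s})^{1/(2s)}$.

A pair $(Y,G)$ in $H^m$ is *nondegenerate* if:

- $G$ is the unique $\nu$-nearest point to $Y$;
- $G$ has rank $n$ and no $g_k$ is zero;
- any two of the residuals $f_k-g_k$ are linearly independent.

The first lemma is the only place where $m\ge n+2$ is used.

**Lemma 2.1.** *If $\nu$ is regular and $\dim H\ge m$, then the tuples $Y$ for which some pair $(Y,G)$ is nondegenerate are dense in $H^m$.*

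*Proof.* Identify $H$ and $H^*$ with $\mathbb R^d$, and tuples with $d\times m$ matrices. The gradient $D$ of $\nu^p/p$ is odd and positively homogeneous. Its inverse $J$ is the gradient of $(\nu^*)^{p'}/p'$, where $1/p+1/p'=1$. So $J$ is $C^1$ off the origin.

The matrices of rank $n$ form a real analytic manifold, which is connected because $n<m$. Its normal bundle

$$\mathcal N=\{(G,\Phi):\operatorname{rank}G=n,\ \Phi G^T=0,\ G^T\Phi=0\}$$

is a connected real analytic manifold of dimension $dm$. Write $\Phi=(\phi_k)$. Let $\Delta\subset\mathcal N$ be the set where some $g_k$ vanishes or some two of the $\phi_k$ are linearly dependent. If $(b_i)$ is the canonical basis, then

$$G=(b_1,\dots,b_n,0,\dots,0),\qquad\Phi=(0,\dots,0,b_{n+1},\dots,b_m)$$

is a point of $\mathcal N$. By permuting its columns, we see that none of the conditions $g_k=0$ and $\phi_j\wedge\phi_k=0$, $j\neq k$, holds identically on $\mathcal N$. By analyticity, $\Delta$ is a null set.

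Let $P(G,\Phi)=(g_k+J\phi_k)_k$. Fix $I\subset\{1,\dots,m\}$. On the set where $\phi_k\ne0$ exactly for $k\in I$, the map $P$ agrees with the map obtained by omitting the terms $J\phi_k$, $k\notin I$. The latter is $C^1$ on the open set $\{\phi_k\ne0\text{ for }k\in I\}$. It follows that $P(\Delta)$ is null in $H^m$.

Take $Y\notin P(\Delta)$ of rank $m$; such $Y$ are dense. Since $\Sigma(H)$ is closed, $Y$ has a nearest point $G$. Its rank is $n$, for otherwise we could improve it by replacing some $g_k\ne f_k$ by $f_k$. Put $\phi_k=D(f_k-g_k)$. The first order condition gives $(G,\Phi)\in\mathcal N$, and $P(G,\Phi)=Y$. Hence $(G,\Phi)\notin\Delta$, which gives everything except uniqueness.

Finally, $\nu[\cdot]$ is strictly convex. So $G$ is the unique nearest point to $G+t(Y-G)$ for $0<t<1$, and we take $t$ close to $1$. □

**Lemma 2.2.** *Let $K$ be a norm on $F$, $Y\in F^m$ and $\varepsilon>0$. Let $X\subset F$ and $\Gamma\subset F^*$ be finite-dimensional subspaces. There is a closed subspace $Z\subset F$ of finite codimension such that*

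$$Z^\perp\cap\Gamma=\{0\},\qquad \bar K(Qx)\ge(1-\varepsilon)K(x)\quad(x\in X),\qquad E_{\bar K}(QY)\ge E_K(Y)-\varepsilon.$$

*Proof.* An $m\times m$ matrix $A$ acts on $F^m$ by $(AG)_k=\sum_jA_{kj}g_j$. For every seminorm $s$ we have $s[AG]\le m\max|A_{kj}|\,s[G]$. The set $\Sigma(F)$ is the union of the subspaces $R(F^m)$, where $R$ runs over the orthogonal projections of rank $n$ in $\mathbb R^m$.

Choose $\delta>0$ with $2m\delta K[Y]\le\varepsilon/2$, and a finite entrywise $\delta$-net $\mathcal R$ in this set of projections. For $R\in\mathcal R$, the Hahn–Banach theorem gives a functional $\Psi_R$ on $F^m$ which vanishes on $R(F^m)$ and satisfies $|\Psi_R|\le K[\cdot]$ and $\Psi_R(Y)\ge E_K(Y)$.

Choose a closed subspace $Z_0$ of finite codimension such that all $\Psi_R$ vanish on $Z_0^m$. After intersecting it with the kernels of finitely many functionals which almost norm $X$, we may assume that $s=d_K(\cdot,Z_0)$ satisfies $s\ge(1-\varepsilon/2)K$ on $X$. Note that $|\Psi_R|\le s[\cdot]$.

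To compute $E_s(Y)$, it suffices to consider $G\in\Sigma(F)$ with $s[G]\le2K[Y]$. For such $G$, some $R\in\mathcal R$ satisfies $s[G-RG]\le\varepsilon/2$. Then

$$s[Y-G]\ge\Psi_R(Y-RG)-\varepsilon/2\ge E_K(Y)-\varepsilon/2.$$

Thus $E_s(Y)\ge E_K(Y)-\varepsilon/2$.

It remains to avoid $\Gamma$. Take a basis $(\phi_i)$ of $Z_0^\perp$ and biorthogonal vectors $(x_i)$ in $F$. Take the same number of functionals $(\psi_i)$, linearly independent modulo $\Gamma+Z_0^\perp$. For small $t>0$, put

$$Tx=x+t\sum_i\psi_i(x)x_i,\qquad Z=T^{-1}Z_0.$$

Then $Z^\perp=\operatorname{span}\{\phi_i+t\psi_i\}$ meets $\Gamma$ only in $0$. With the operator norm taken for $K$, we have $\bar K(Qx)\ge s(Tx)/\|T\|$. Since $Q$ maps $\Sigma(F)$ onto $\Sigma(F/Z)$, also $E_{\bar K}(QY)\ge E_s(TY)/\|T\|$. Both required inequalities follow for small $t$. □

A pair of norms $(N,M)$ on $F$ will be called *admissible* if $N<M$ and its *contact set*

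$$\{\phi\in F^*:N^*(\phi)=M^*(\phi)\}$$

has finite-dimensional span. We do not require $M-N$ to be bounded away from zero on the unit sphere.

**Lemma 2.3.** *If $(N,M)$ is admissible, there is a norm $\tilde N>N$ such that $(\tilde N,M)$ is admissible.*

*Proof.* Let $\tilde N$ be the norm with unit ball

$$B=\{x:N(x)+d_N(x,B_M)^2\le1\}.$$

Since $N<1$ on $B_M$, every point of $B_M$ is interior to $B$, and no point of $B$ has $N(x)=1$. Thus $N<\tilde N<M$.

Suppose that $M^*(\phi)<N^*(\phi)$. Choose $w$ with $N(w)<1$ and $\phi(w)>M^*(\phi)$, and put $t=(1-N(w))/4$. For $x\in B_M$, the point $y=(1-t)x+tw$ satisfies

$$N(y)+d_N(y,B_M)^2\le1-t+tN(w)+4t^2=1.$$

Hence $\tilde N^*(\phi)\ge(1-t)M^*(\phi)+t\phi(w)>M^*(\phi)$. So the contact set has not grown. □

Let $(N,M)$ be admissible. We call $Y\in F^m$ *reducible* for $(N,M)$ if there are a closed subspace $Z$ of finite codimension, a strictly convex norm $\nu<\bar M$ on $F/Z$, and $G\in\Sigma(F)$, such that $(QY,QG)$ is nondegenerate for $\nu$ and

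$$N(f_k-g_k)<\nu(Q(f_k-g_k)),\qquad1\le k\le m. \tag{2.1}$$

**Lemma 2.4.** *Let $(N,M)$ be admissible. If $Y\in F^m$ has a $K$-nearest point for some norm $K$ with $N<K\le M$, then $Y$ is a limit of reducible tuples.*

*Proof.* Let $G$ be a $K$-nearest point and put $\alpha=E_K(Y)$. Let $\Gamma$ be the span of the contact set. Take a finite-dimensional subspace $X$ containing all $f_k$ and $g_k$, with $\dim X\ge m$. By compactness, there is $\eta\in(0,1/2)$ with

$$N\le(1-2\eta)K\quad\text{on }X. \tag{2.2}$$

We make the following construction for each $\varepsilon$ in a sequence in $(0,1)$ tending to zero. The dependence on $\varepsilon$ is suppressed, and limits are taken along this sequence.

Take $Z$ from Lemma 2.2 and put $H=F/Z$. Then $\dim H\ge m$. Since $M^*<N^*$ on $H^*=Z^\perp$, we have $\bar N<\bar M$. The norm

$$L=\max\big\{\bar N,\ (1-\eta)\bar K+\eta\,d_{\bar K}(\cdot,QX)\big\}$$

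satisfies $\bar N\le L\le\bar M$. By approximating $(1-t)L+t(\bar N+\bar M)/2$, with $t>0$ small, we obtain a regular norm $\nu$ such that

$$\bar N<\nu<\bar M,\qquad|\nu-L|\le\varepsilon\bar K.$$

Lemma 2.1 gives a nondegenerate pair $(Y',G')$ for $\nu$ with $\bar K[Y'-QY]\le\varepsilon$. Put $e'=Y'-G'$. We shall lift $G'$ and $e'$ to $F$.

By (2.2), $L(Qx)\le(1-\eta)K(x)$ for $x\in X$. Therefore

$$\nu[e']\le\nu[Y'-QG]\le(1-\eta)\alpha+o(1).$$

As $\nu\ge(1-\eta-\varepsilon)\bar K$, the numbers $\bar K[e']$ are bounded. Consequently

$$(1-\eta)^p\bar K[e']^p+\eta^p\sum_kd_{\bar K}(e'_k,QX)^p\le L[e']^p\le(1-\eta)^p\alpha^p+o(1).$$

On the other hand, $\bar K[e']\ge E_{\bar K}(Y')\ge\alpha-2\varepsilon$. Hence $d_{\bar K}(e'_k,QX)\to0$ for every $k$. Since $\bar K\circ Q\ge(1-\varepsilon)K$ on the finite-dimensional space $X$, we may pass to a subsequence and find fixed vectors $x_k\in X$ such that, with $w_k=f_k-x_k$,

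$$\bar K(e'_k-Qx_k)\to0,\qquad\bar K(g'_k-Qw_k)\to0. \tag{2.3}$$

We first lift $G'$. Choose $n$ of its vectors, $(g'_j)_{j\in I}$, whose determinant in $\operatorname{span}G'$ has the largest modulus. By Cramer's rule, $g'_k=\sum_{j\in I}a_{kj}g'_j$ with $|a_{kj}|\le1$. We may assume that $I$ does not depend on $\varepsilon$. For $j\in I$, choose lifts $g''_j$ of $g'_j$ with $g''_j\to w_j$, and put $g''_k=\sum_{j\in I}a_{kj}g''_j$ for the remaining $k$. Then $G''\in\Sigma(F)$ and $QG''=G'$.

The vectors $w_k-\sum_{j\in I}a_{kj}w_j$ lie in $X$, and by (2.3) the $\bar K$-norms of their images tend to zero. So the vectors themselves tend to zero. Thus $g''_k\to w_k$ for all $k$.

Next we lift $e'$. If $x_k\ne0$, choose lifts $e''_k$ of $e'_k$ with $e''_k\to x_k$. Then

$$\lim N(e''_k)=N(x_k)<(1-\eta)K(x_k)\le\liminf\nu(e'_k).$$

If $x_k=0$, use $\bar N<\nu$ and $e'_k\ne0$ to choose a lift with $N(e''_k)<\nu(e'_k)$. In this case $\nu(e'_k)\to0$, so again $e''_k\to x_k$.

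The tuples $G''+e''$ converge to $Y$, and they are eventually reducible. □

We shall use the following theorem of James [8]: the unit ball of a nonreflexive Banach space contains a sequence $(z_j)$ such that

$$\operatorname{dist}\big(\operatorname{conv}\{z_j:j\le i\},\ \operatorname{conv}\{z_j:j>i\}\big)\ge\tfrac12\qquad\text{for all }i\ge1. \tag{2.4}$$

In the next proof it serves to build a ball whose image in a finite-dimensional quotient omits part of its boundary. Rmoutil [13, Lemma 5.5] constructed balls with that feature for a different purpose.

**Lemma 2.5.** *Let $Y$ be reducible for an admissible pair $(N,M)$. There are an admissible pair $(N',M')$ with $N\le N'<M'\le M$ and an open neighborhood $U$ of $Y$ such that, for every norm $K$ with $N'<K\le M'$, no element of $U$ has a $K$-nearest point.*

*Proof.* Take $Z$, $\nu$ and $G$ as in the definition of reducibility. Put

$$H=F/Z,\qquad q=\nu\circ Q,\qquad u_k=\frac{f_k-g_k}{q(f_k-g_k)}.$$

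By (2.1) and the inequality $\nu<\bar M$, there is $c<1$ with $q\le cM$ and $N(u_k)<c$ for all $k$.

Choose $\lambda\in H^*$ vanishing at none of the $Qg_k$, and put $\tau_k=\lambda(Qg_k)/q(f_k-g_k)$. After scaling $\lambda$, we have $N(u_k)+|\tau_k|<c$. By nondegeneracy, the $2m$ points $\pm Qu_k$ are distinct. So we can choose $\delta>0$ such that

$$N(u_k)+|\tau_k|+\delta\le c,\qquad\delta<|\tau_k|/4\qquad(1\le k\le m),$$

and such that the $2m$ compact sets $\pm A_k$ are disjoint, where $A_k=\{h\in H:\bar N(h-Qu_k)\le\delta\}$.

The space $(Z,N)$ is nonreflexive. Take $(z_j)$ in its unit ball satisfying (2.4), and define

$$D_{kj}=\{y\in F:N(y-u_k-\tau_kz_j)\le\delta,\ q(y)\le1-1/j\},\qquad C=\overline{\operatorname{conv}}\bigcup_{k,j}(\pm D_{kj}).$$

The set $C$ is nonempty, because $(1-1/j)u_k+\tau_kz_j\in D_{kj}$ for large $j$. We have $QD_{kj}\subset A_k$. Also $N\le c$ and $q\le1$ on $C$.

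*Step 1: $q<1$ on $C$.* Suppose that $x\in C$ and $q(x)=1$. Take $\psi\in H^*$ with $\nu^*(\psi)=\psi(Qx)=1$. By strict convexity, $\psi<1$ on $B_\nu\setminus\{Qx\}$. Thus $\psi$ is bounded away from $1$ on each of the compact sets $(\pm A_k)\cap B_\nu$ that does not contain $Qx$. Since $x\in C$, one of them must contain $Qx$. Replacing $x$ and $\psi$ by their negatives if necessary, assume that $Qx\in A_k$.

Fix $i\ge0$. On the union of all the sets generating $C$, other than the $D_{kj}$ with $j>i$, the supremum of $\psi\circ Q$ is less than $1$. In convex combinations converging to $x$, the total weight of that union therefore tends to zero. Since $C$ is bounded, it follows that $x\in\overline{\operatorname{conv}}\bigcup_{j>i}D_{kj}$. Hence $w=(x-u_k)/\tau_k$ satisfies

$$d_N\big(w,\operatorname{conv}\{z_j:j>i\}\big)\le\delta/|\tau_k|<\tfrac14\qquad\text{for all }i\ge0.$$

The case $i=0$ gives $i_0$ with $d_N(w,\operatorname{conv}\{z_j:j\le i_0\})<1/4$. The case $i=i_0$ now contradicts (2.4).

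*Step 2: the new pair.* Let $N'=\max\{N,q\}$, and let $M'$ be the norm with unit ball $\overline{\operatorname{conv}}(B_M\cup C)$. Clearly $N\le N'$ and $M'\le M$.

Any $x\in B_{M'}$ is a limit of points $t_sb_s+(1-t_s)y_s$ with $b_s\in B_M$, $y_s\in C$ and $t_s\to t$ in $[0,1]$. Thus

$$N(x)\le t+(1-t)c,\qquad q(x)\le tc+1-t.$$

If $0<t<1$, both bounds are less than $1$. If $t=1$, then $x\in B_M$, and if $t=0$, then $x\in C$. On these two sets also $N<1$ and $q<1$. Hence $N'<M'$.

Let $\phi$ belong to the contact set of $(N',M')$, so that

$$(N')^*(\phi)=\max\{M^*(\phi),\ \sup\nolimits_C\phi\}.$$

Suppose first that the maximum is $\sup_C\phi$. The inclusion $C+(1-c)(B_N\cap Z)\subset B_{N'}$ then forces $\phi\in Z^\perp$.

Suppose now that it is $M^*(\phi)$. Since $q\le c$ on $B_M$ and $q$ is bounded on $B_N$, we have $(1-t)B_M+tB_N\subset B_{N'}$ for some $t\in(0,1)$. Hence $(1-t)M^*(\phi)+tN^*(\phi)\le M^*(\phi)$, and $\phi$ belongs to the contact set of $(N,M)$. This proves that $(N',M')$ is admissible.

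*Step 3: the neighborhood.* As $QG$ has rank $n$, the map $Q$ is injective on $\operatorname{span}G$. So $Q$ has a linear right inverse $S:H\to F$ with $SQg_k=g_k$ for all $k$.

For $Y'=(f'_k)\in F^m$, choose a $\nu$-nearest point $(h_k)$ to $QY'$. Put $e_k=f'_k-Sh_k$ and $r_k=q(e_k)$, so that $\sum_kr_k^p=E_\nu(QY')^p$. Since $QG$ is the unique nearest point to $QY$, compactness gives $h_k\to Qg_k$ as $Y'\to Y$. Hence there is an open neighborhood $U$ of $Y$ on which, for all $k$,

$$r_k>0,\qquad N(e_k/r_k-u_k)+|\lambda(h_k)/r_k-\tau_k|<\delta/2. \tag{2.5}$$

Fix $Y'\in U$ and put $g^j_k=Sh_k-\lambda(h_k)z_j$. The tuple $(g^j_k)_k$ is a linear image of $(h_k)$, so it belongs to $\Sigma(F)$. By (2.5), the vector $y=(f'_k-g^j_k)/r_k$ satisfies

$$q(y)=1,\qquad N(y-u_k-\tau_kz_j)<\delta/2,\qquad N(y)\le1.$$

Thus $(1-1/j)y\in D_{kj}\subset B_{M'}$ for $j\ge2/\delta$. Letting $j\to\infty$, we get $E_{M'}(Y')\le E_\nu(QY')$.

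Finally, let $N'<K\le M'$ and $G'\in\Sigma(F)$. Since $E_\nu(QY')>0$, we have $Y'\ne G'$. Therefore

$$K[Y'-G']>q[Y'-G']\ge E_\nu(QY')\ge E_{M'}(Y')\ge E_K(Y').$$

So $G'$ is not a $K$-nearest point to $Y'$. □

We can now prove the renorming theorem for subspaces.

**Theorem 2.6.** *Let $(F,\|\cdot\|)$ be a separable nonreflexive Banach space, $1<p<\infty$ and $\varepsilon>0$. There is a norm $K$ with $\|\cdot\|\le K\le(1+\varepsilon)\|\cdot\|$ such that, whenever $n\ge1$ and $n+2\le m<\infty$, the data sets in $(F,K)^m$ having an optimal subspace of dimension at most $n$ are nowhere dense.*

*Proof.* List as $(n_s,m_s,U_s)$, $s\ge1$, all triples in which $m_s\ge n_s+2$ and $U_s$ belongs to a fixed countable base of nonempty open subsets of $F^{m_s}$. Start with the admissible pair $N_0=\|\cdot\|$, $M_0=(1+\varepsilon)\|\cdot\|$. We construct admissible pairs with

$$N_{s-1}<N_s<M_s\le M_{s-1},$$

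and nonempty open sets $U'_s\subset U_s$, such that no element of $U'_s$ has a $K$-nearest point (for $n=n_s$) when $N_s<K\le M_s$.

At stage $s$, apply Lemma 2.3 to $(N_{s-1},M_{s-1})$ to obtain $(\tilde N,M_{s-1})$. If this pair and $U'_s=U_s$ have the required property, keep them. Otherwise some element of $U_s$ has a $K$-nearest point for some norm with $\tilde N<K\le M_{s-1}$. By Lemma 2.4, $U_s$ contains a reducible tuple. Lemma 2.5 then supplies $(N_s,M_s)$ and a neighborhood of that tuple, which we intersect with $U_s$.

Let $K=\lim_sM_s$. This is a norm, and $N_s<N_{s+1}\le K\le M_s$ for all $s$. Hence every $U_s$ contains a nonempty open set of data without an optimal subspace. □

A *$p$-center* of $(f_k)_{k=1}^m$ is a minimizer of $x\mapsto\sum_k\|f_k-x\|^p$. For $p=2$ it is also called a Fréchet mean.

**Theorem 2.7.** *The norm in Theorem 2.6 can be chosen so that, in addition, the $m$-tuples having a $p$-center are nowhere dense for every finite $m\ge3$.*

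*Proof.* Take $n=1$ and replace $\Sigma(X)$ by the set of constant tuples in $X^m$. We check that the lemmas remain valid.

In Lemma 2.1, let $\mathcal N$ consist of the pairs $(G,\Phi)$ with $G$ constant and $\sum_k\phi_k=0$. This is a vector space of dimension $dm$, and every nearest point gives an element of it. Since $m\ge3$, the set $\Delta$ is again null. Outside $\Delta$ the tuple $G$ has rank one.

In Lemma 2.2, let $\mathcal R$ consist only of the projection onto the constant vectors. Lemma 2.3 does not involve $\Sigma$. In Lemma 2.4 all $a_{kj}$ equal $1$, so $G''$ is constant. Lemma 2.5 is unchanged, because linear maps preserve constant tuples.

It remains to add these countably many problems to the list in the proof of Theorem 2.6. □

## 3. Optimal bundles for a finite set of data

In this section $F$ is an infinite-dimensional Banach space, $m<\infty$ and $1\le p<\infty$.

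We use the reduction to partitions from [1] and [5, Theorem 2.12]. Let $P=(I_1,\dots,I_l)$ be a partition of $\{1,\dots,m\}$, with empty cells allowed. Write $Y_I=(f_k)_{k\in I}$ and

$$c_P(Y)=\sum_{j=1}^lE_{F,1}(Y_{I_j})^p.$$

The function $c_P$ is continuous. It vanishes exactly when every $Y_{I_j}$ has rank at most $n$. We call $P$ *minimal* for $Y$ if it minimizes $c_P(Y)$.

**Lemma 3.1.** *A data set $Y$ has an optimal bundle if and only if, for some minimal partition, every $Y_{I_j}$ has an optimal subspace.*

*Proof.* For all $P$ and $\mathbf V$ we have $E(Y,\mathbf V)^p\le\sum_jE(Y_{I_j},V_j)^p$. Equality holds if $P$ assigns each point to a nearest subspace. Hence $E_F(Y)^p=\min_Pc_P(Y)$, and both implications follow. □

The next fact is elementary, and we include its proof for completeness.

**Lemma 3.2.** *Any family of at most $n+1$ points has an optimal subspace.*

*Proof.* Only the case of $n+1$ linearly independent points $f_k$ needs proof. Let $(g_k)$ have rank at most $n$, and take $a\ne0$ with $\sum a_kg_k=0$. Put

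$$r_k=\|f_k-g_k\|,\qquad w=\sum_ka_kf_k,\qquad r=\sum_k|a_k|r_k.$$

Then $r\ge\|w\|>0$. The vectors $g'_k=f_k-\operatorname{sgn}(a_k)r_kw/r$ lie in $\operatorname{span}\{f_k\}$, and they satisfy $\sum a_kg'_k=0$ and $\|f_k-g'_k\|\le r_k$. So it suffices to minimize in this finite-dimensional span, where the minimum is attained. □

**Proposition 3.3.** *Let $F$ be any infinite-dimensional Banach space.*

*(a) If $m\le nl+1$, then $\mathcal O_m=F^m$.*

*(b) If $m\le(n+1)l$, then $\mathcal O_m$ has nonempty interior.*

*Proof.* By Lemmas 3.1 and 3.2, $Y\in\mathcal O_m$ whenever some minimal partition has all its cells of size at most $n+1$.

(a) If a cell has at least $n+2$ elements, then another has fewer than $n$. Moving an element from the first to the second does not increase $c_P(Y)$. Repeating this gives a minimal partition of the required kind.

(b) Take $n$-dimensional subspaces $V_1,\dots,V_l$ whose sum is direct. In each of them choose $n+1$ vectors, any $n$ of which are independent. Let $Y^0$ consist of $m$ of these $(n+1)l$ vectors. Then $\min_Pc_P(Y^0)=0$.

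Any $n+2$ of the vectors have rank at least $n+1$. So $c_P(Y^0)>0$ whenever $P$ has a cell with at least $n+2$ elements. By continuity, no such $P$ is minimal for data near $Y^0$. □

Our main result says that both bounds in Proposition 3.3 are exact in every separable nonreflexive space, after a small renorming.

**Theorem 3.4.** *Let $(F,\|\cdot\|)$ be a separable nonreflexive Banach space, $1<p<\infty$ and $\varepsilon>0$. There is a norm $K$ with $\|\cdot\|\le K\le(1+\varepsilon)\|\cdot\|$ such that the following hold in $(F,K)$ for all $n,l\ge1$.*

*(a) If $nl+1<m<\infty$, then $\mathcal O_m$ is not dense.*

*(b) If $(n+1)l<m<\infty$, then $\mathcal O_m$ is nowhere dense.*

*Proof.* Take $K$ from Theorem 2.6. Let $\mathcal T$ be the set of $Y\in F^m$ such that some $Y_I$ with $|I|\ge n+2$ has an optimal subspace. The maps $Y\mapsto Y_I$ are continuous and open, so $\mathcal T$ is nowhere dense.

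(b) Every partition has a cell with at least $n+2$ elements. By Lemma 3.1, $\mathcal O_m\subset\mathcal T$.

(a) Take $n$-dimensional subspaces $V_1,\dots,V_l$ whose sum is direct. Let $Y^0$ consist of bases of $V_2,\dots,V_l$, together with $m-n(l-1)\ge n+2$ vectors of $V_1$, any $n$ of which are independent. Then $\min_Pc_P(Y^0)=0$.

Suppose that $c_P(Y^0)=0$. The spans of the cells have dimension at most $n$, and their sum has dimension $nl$. So this sum is direct. Any $n+1$ of the vectors chosen in $V_1$ form a minimal dependent family, and therefore lie in one cell. Hence all the vectors chosen in $V_1$ lie in one cell.

By continuity, on some neighborhood $U$ of $Y^0$ every minimal partition has a cell with at least $n+2$ elements. Thus $\mathcal O_m\cap U\subset\mathcal T$. □

Together with [5, Corollary 2.4], this characterizes reflexivity.

**Corollary 3.5.** *Fix $1<p<\infty$ and $(n+1)l<m<\infty$. A separable Banach space is reflexive if and only if, for every equivalent norm, $\mathcal O_m$ is dense in some nonempty open set.*

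**Example 3.6.** Apply Theorem 3.4 to $\ell_1$. The resulting space is $(1+\varepsilon)$-isomorphic to a conjugate space, and there is a projection of norm at most $1+\varepsilon$ from its bidual onto it. Hence the isometry in [5, Corollary 2.4] and the unit norm in [5, Theorem 2.7] cannot be relaxed by any factor $1+\varepsilon$. This remains so if one asks only for a somewhere dense set of data with an optimal bundle.

## 4. Optimal bundles for an infinite set of data

We now show that the restriction $m<\infty$ in Theorem 3.4 is necessary. An infinite data set leaves room for small additional points, which can be used to single out a bundle. This follows the pattern of the variational principles of Borwein and Preiss [3] and of Deville, Godefroy and Zizler [6].

Let $\mathcal G$ be the set of $n$-dimensional subspaces of a Banach space $F$. For $V,W\in\mathcal G$, let $h(V,W)$ be the Hausdorff distance between their unit balls, and put

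$$\theta(V,W)=\sup\{d(v,W):v\in V,\ \|v\|\le1\}.$$

Recall that every $V\in\mathcal G$ has an Auerbach basis: unit vectors $v_1,\dots,v_n$ such that $\max_i|a_i|\le\|\sum_ia_iv_i\|$ for all scalars $a_i$ (see [5, Lemma 2.1]). We need some standard facts about $h$ and $\theta$.

**Lemma 4.1.** *The metric space $(\mathcal G,h)$ is complete. For $V,W\in\mathcal G$ and $f\in F$,*

$$\theta(V,W)\le h(V,W)\le4n\,\theta(V,W),\qquad d(f,W)\le d(f,V)+2\|f\|\,\theta(V,W).$$

*Proof.* The first inequality is clear. The last holds because a nearest point to $f$ in $V$ has norm at most $2\|f\|$.

Write $\theta=\theta(V,W)$. Sending an Auerbach basis of $V$ to nearest points in $W$ defines a linear map $T:V\to W$ with $\|Tv-v\|\le n\theta\|v\|$. If $n\theta\le1/2$, then $T$ is bijective and $\theta(W,V)\le2n\theta$. If $n\theta>1/2$, this inequality is trivial. Hence $h(V,W)\le2\max\{\theta,\theta(W,V)\}\le4n\theta$.

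Every Cauchy sequence has a subsequence with $h(V_s,V_{s+1})\le2^{-s}/n$. The products $T_s\cdots T_1$ of the corresponding maps converge in operator norm to an injective map from $V_1$ into $F$. Its range is the limit of the sequence. □

**Theorem 4.2.** *Let $F$ be any infinite-dimensional Banach space, $1\le p<\infty$ and $n,l\ge1$. Every data set in a dense $G_\delta$ subset of $\ell_p(F)$ has an optimal bundle, which is unique up to the order of its subspaces.*

*Proof.* Enlarging a subspace does not increase the deviation. So $E_F(Y)$ is the infimum of $E(Y,\cdot)$ on the set $\mathcal B$ of unordered $l$-tuples from $\mathcal G$. By Lemma 4.1, $\mathcal B$ is complete for the metric

$$h(\mathbf V,\mathbf W)=\min_\pi\max_jh(V_j,W_{\pi(j)}),$$

where $\pi$ runs over the permutations, and $E(Y,\cdot)$ is continuous on it.

For $r>0$, let $\mathcal U_r$ be the set of $Y$ such that, for some $\varepsilon>0$, any two elements of

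$$\{\mathbf V\in\mathcal B:E(Y,\mathbf V)<E_F(Y)+\varepsilon\}$$

are at distance at most $r$. Since $|E(Y,\mathbf V)-E(Y',\mathbf V)|\le\|Y-Y'\|$, the set $\mathcal U_r$ is open.

If $Y\in\bigcap_{s\ge1}\mathcal U_{1/s}$, then every minimizing sequence is Cauchy. So $Y$ has exactly one optimal bundle in $\mathcal B$. It has none with a subspace of smaller dimension, since that subspace could be enlarged in infinitely many ways. By Baire's theorem, it remains to show that each $\mathcal U_r$ is dense.

Let $Y$ be finitely supported and contain $nl+1$ linearly independent vectors. Such data are dense, and they satisfy $E_F(Y)>0$. Suppose that $l\ge2$ and that $Y$ has $\mu$ nonzero entries. By adding to any $l-1$ subspaces the line through a farthest data point, we get

$$E_F(Y)^p\le(1-1/\mu)E_{F,l-1}(Y)^p.$$

Thus $\gamma=E_{F,l-1}(Y)-E_F(Y)$ is positive. If $l=1$, put $\gamma=1$.

Fix unit vectors $a_1,\dots,a_{nl}$ of $\ell_1^n$, any $n$ of which are independent. There is a constant $C$ such that each canonical basis vector is a combination of any $n$ of them, with coefficients whose moduli sum to at most $C$. Choose $\sigma>0$ with

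$$2nC\sigma\|Y\|<\gamma/2,\qquad4n^2C\sigma\le r/2.$$

Given $\tau>0$, choose $\mathbf V\in\mathcal B$ with

$$E(Y,\mathbf V)<E_F(Y)+\gamma/2,\qquad E(Y,\mathbf V)^p<E_F(Y)^p+(\tau\sigma)^p. \tag{4.1}$$

Take an Auerbach basis $(v_{ji})_i$ of each $V_j$, and put $t_{js}=\sum_ia_s(i)v_{ji}$. These $nl^2$ vectors have norm at most $1$.

We claim that if $\mathbf W\in\mathcal B$ and all $t_{js}$ are within $\sigma$ of $\bigcup_iW_i$, then $h(\mathbf V,\mathbf W)\le r/2$. For each $j$, some $n$ of the vectors $t_{js}$ are within $\sigma$ of the same subspace $W_{\pi(j)}$. This gives $\theta(V_j,W_{\pi(j)})\le nC\sigma$. If $\pi$ were not onto, then $l\ge2$, and Lemma 4.1 would give

$$E_{F,l-1}(Y)\le E(Y,\mathbf V)+2nC\sigma\|Y\|<E_F(Y)+\gamma.$$

This contradicts the definition of $\gamma$. So $\pi$ is a permutation, and the claim follows from Lemma 4.1.

Form $Y'$ by placing the vectors $\tau t_{js}$ in $nl^2$ positions where $Y$ vanishes. Then $\|Y'-Y\|\le nl^2\tau$ and $E_F(Y')\le E(Y',\mathbf V)=E(Y,\mathbf V)$. By the claim,

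$$E(Y',\mathbf W)^p\ge E_F(Y)^p+(\tau\sigma)^p\qquad\text{whenever }h(\mathbf V,\mathbf W)>r/2.$$

By (4.1), the right side is a constant larger than $E_F(Y')^p$. Hence $Y'\in\mathcal U_r$. Since $\tau$ is arbitrary, $\mathcal U_r$ is dense. □

According to [5, Theorem 3.2(b)], optimal bundles for the initial segments of an infinite data set form a minimizing sequence for the whole set. The next corollary shows that this approximation can be unavailable even when the infinite problem has a unique solution.

**Corollary 4.3.** *Let $p$ and $(F,K)$ be as in Theorem 3.4. For every $Y$ in a residual subset of $\ell_p(F)$ and all $n,l\ge1$, the data set $Y$ has an optimal bundle, unique up to order, while none of its finite subfamilies with more than $(n+1)l$ elements has an optimal bundle.*

*Proof.* For finite $I\subset\mathbb N$, the map $Y\mapsto Y_I$ is continuous and open. By Theorem 3.4(b), if $|I|>(n+1)l$, the set of $Y$ for which $Y_I$ has an optimal bundle is nowhere dense. There are countably many triples $(n,l,I)$, so the result follows from Theorem 4.2. □

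**Remark 4.4.** Theorem 3.4(b) fails for $p=1$ and for the supremum norm $p=\infty$. In both cases, for $l=1$ and every finite $m\ge n+2$, the set $\mathcal O_m$ has nonempty interior in every infinite-dimensional Banach space.

(a) Let $p=\infty$. Take $f_1,\dots,f_{n+1}$ independent, and let the other points have norm less than $E_F((f_1,\dots,f_{n+1}))$. The proof of Lemma 3.2 gives an optimal subspace for the first $n+1$ points, and it is optimal for all of them.

(b) Let $p=1$. Take $f_1,\dots,f_n$ independent, with span $V$. By Lemma 4.1, there is a constant $C$, locally uniform in these points, such that $\theta(W,V)\le C\sum_{k\le n}d(f_k,W)$ for all $W\in\mathcal G$. The last inequality of that lemma shows that $V$ is optimal whenever $2C\sum_{k>n}\|f_k\|<1$.
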